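\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}

\title[How many momenta are needed?]{How many momenta does a mixed skew Metropolis--Hastings sampler need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Mixed Skew Metropolis--Hastings algorithm, introduced for the sampling of districting maps, equips a Markov chain with several binary momenta. In this article we determine how their number limits the rate of transitions between metastable states, for samplers whose mixture weights do not depend on the momenta. For every connected planar district graph with $n+1\ge2$ edges we construct districting problems in which $n+1$ momenta attain, asymptotically, the best rates possible with single node flips, while every sampler with $n$ momenta is slower for some transition by an arbitrarily large factor. With $m$ metastable plans this factor is of order $m^{1/n}$. We show that the exponent is sharp. For any finite irreducible reversible chain with $m$ marked states, $n$ momenta bring all transition rates within a factor $O(n^4m^{1/n}\log^2 m)$ of the smallest cut separating two marked states, and simultaneously do the same inside every well separated group of marked states.
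\end{abstract}

\maketitle

\section{Introduction}

Ensembles of districting plans are often generated by Markov chains which reassign one precinct at a time. Such chains can remain for a long time near a few low-scoring, or \emph{metastable}, plans. One remedy is lifting, in which a momentum variable makes the chain keep its direction of travel \cite{DHN,CLP,TCV}.

Herschlag, Mattingly, Sachs and Wyse \cite{HMSW} extended this idea to many momenta. Each step of their Mixed Skew Metropolis--Hastings (MSMH) algorithm draws one momentum, with weights depending on the current plan, and either follows the flow attached to it or reverses it. Their center-of-mass flow has a single momentum, while their district-to-district flow has one for each pair of districts. They compare the methods by, among other things, counting transitions between metastable plans, and they suggest that better vector fields, or momenta attached to cycles of districts, could give further gains. This raises the question of what can be achieved by choosing the flows well, and what requires more momenta.

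Existing theory does not settle this. Chen, Lov\'asz and Pak \cite{CLP} showed that lifts built from multicommodity flows reach the conductance bound on the mixing time up to a logarithm; see also \cite{AST}. Their lifts remember which path is being followed, whereas MSMH draws a new flow at every step. Asymptotic variances of lifted samplers are compared in \cite{AL,GM}, and sharp relaxation times for particular lifts are obtained in \cite{EL}. Barboni, Grazzi and Zanella \cite{BGZ} exhibit targets on which the standard one-momentum sampler is diffusive while dynamics with continuous momenta are not. Transition rates of a given non-reversible chain are studied in \cite{GL,LS}. We know of no earlier result which separates $n$ from $n+1$ momenta for every $n$ when all flows and weights may be optimized.

In this article we prove such a separation, and we prove it for districting problems whose score consists of boundary length and a population constraint. In these examples, one momentum for each adjacent pair of districts is both necessary and sufficient for asymptotically optimal transition rates. We also give a construction, valid on every finite state graph, which shows that our examples are essentially the worst possible. When each well separated group of metastable states is compared with its own minimum cut, the worst-case loss with $n$ momenta and $m$ metastable states is $m^{1/n}$, up to factors polynomial in $n$ and $\log m$. The total number of states does not enter.

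Section~\ref{sec:expo} describes both results informally. Section~\ref{sec:setup} defines the samplers and the rates. The general construction is given in Section~\ref{sec:general}, and the lower bound in Section~\ref{sec:plans}. Proofs are collected in Appendix~\ref{sec:proofs}.

\section{Exposition of the main results}\label{sec:expo}

Consider a district boundary which can rest at $K+1$ narrow places along a corridor of precincts, separated by $K$ equal barriers. A chain that forgets its direction at each resting place needs about $K^2$ barrier crossings to traverse the corridor. A chain that remembers it needs only $K$.

Now add a second boundary, with much higher barriers. The momentum which drives the first boundary back and forth is reversed many times between two moves of the second. It therefore cannot remember the direction of the second boundary, and a new momentum is needed. Repeating the argument suggests that every time scale uses up one momentum. Theorem~\ref{thm:lower} confirms this for arbitrary flows, including flows which move several boundaries and flows which use different momenta in different parts of the state space.

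Each time scale in this example multiplies the number of metastable plans by $K+1$, so that the loss $K$ is about $m^{1/n}$. To match this on a general state graph, we thin the metastable states $n$ times, each time by a factor $m^{1/n}$. The $j$th momentum is given a flow from the states discarded in round $j$ to the states that survive it. The flows overlap and the chain switches between them at random, so we cannot say which route it takes. However, reversals of a momentum from $-$ to $+$ must alternate with reversals from $+$ to $-$. If a set of states produces a surplus of one kind, the chain is forced to enter and leave that set at a corresponding rate, whatever the other momenta do. This conservation law is the basis of Theorem~\ref{thm:upper}.

\section{Samplers with several momenta}\label{sec:setup}

\subsection{The class of samplers}
Let $\pi$ be a positive probability measure on a finite set $\Xi$. Let $\mu$ be the product of $\pi$ and the uniform measure on $\{-1,1\}^n$, and let $R_i$ reverse the $i$th entry of $\theta\in\{-1,1\}^n$.

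An \emph{$n$-momentum sampler} is specified by flows $F_i(\xi,\eta)\ge0$, for $\xi\ne\eta$, and by reversal fluxes $\rho_i^\pm(\xi)\ge0$, for $i=1,\dots,n$. Write $F_i^+=F_i$ and $F_i^-(\xi,\eta)=F_i(\eta,\xi)$. From $(\xi,\theta)$ the chain goes
\[
\text{to $(\eta,\theta)$ with probability }\sum_i\frac{F_i^{\theta_i}(\xi,\eta)}{\pi(\xi)},\qquad
\text{to $(\xi,R_i\theta)$ with probability }\frac{\rho_i^{\theta_i}(\xi)}{\pi(\xi)},
\]
and otherwise it holds. With $D_i(\xi)=\sum_\eta\big(F_i(\xi,\eta)-F_i(\eta,\xi)\big)$ denoting the divergence of $F_i$, we require
\begin{equation}\label{eq:class}
\rho_i^-(\xi)-\rho_i^+(\xi)=D_i(\xi),\qquad
\sum_i\Big(\rho_i^+(\xi)+\sum_\eta F_i(\xi,\eta)\Big)\le\pi(\xi).
\end{equation}
The first condition says that the probability of using momentum $i$ does not depend on $\theta$. It implies that $\mu$ is invariant.

Every instance of \cite[Algorithm 2]{HMSW} is of this form. If $\omega_i$ are its weights and $Q_i^\pm$ its proposals, take
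\[
F_i(\xi,\eta)=\min\big\{\pi(\xi)\omega_i(\xi)Q_i^+(\xi,\eta),\ \pi(\eta)\omega_i(\eta)Q_i^-(\eta,\xi)\big\}
\]
and $\rho_i^\pm(\xi)=\pi(\xi)\omega_i(\xi)-\sum_\eta F_i^\pm(\xi,\eta)$. The class is convex, so it also contains the lazy variants. Conversely, every $n$-momentum sampler is an instance of the general MSMH scheme \cite[Algorithm 1]{HMSW} with involutions $R_i$. To see this, divide the holding probability among the momenta and use the resulting transitions as proposals. All acceptance ratios then equal one.

In stationarity, a move from $\xi$ to $\eta$ and a reversal of $\theta_i$ at $\xi$ have the respective probabilities
\[
q(\xi,\eta)=\tfrac12\sum_i\big(F_i(\xi,\eta)+F_i(\eta,\xi)\big),\qquad
\kappa_i(\xi)=\tfrac12\big(\rho_i^+(\xi)+\rho_i^-(\xi)\big).
\]
For \emph{every} $\theta$, the stationary fluxes from $(\xi,\theta)$ to $(\eta,\theta)$ and back add up to $2^{1-n}q(\xi,\eta)$. The Dirichlet form of the chain is therefore
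\begin{equation}\label{eq:dirichlet}
\mathcal E(f)=\sum_{\{\xi,\eta\}}q(\xi,\eta)\,\EE\big(f(\xi,\theta)-f(\eta,\theta)\big)^2
+\frac12\sum_{i,\xi}\kappa_i(\xi)\,\EE\big(f(\xi,\theta)-f(\xi,R_i\theta)\big)^2,
\end{equation}
where $\EE$ denotes the uniform average over $\theta$.

\subsection{Transition rates}
For a stationary process $(\xi_t)$ on $\Xi$ and states $a\neq b$, the \emph{transition rate} is
\[
\nu(a,b)=\PP\big(\xi_0=b,\text{ and the next visit to $\{a,b\}$ is a visit to $a$}\big).
\]
This is the mean number of passages from $b$ to $a$ per step. For Markov chains it is the capacity of \cite{GL}. Passages in the two directions alternate, so $\nu(a,b)=\nu(b,a)$. If $U\subset\Xi$ separates $a$ from $b$, then every passage crosses the edge boundary $\partial U$. Hence an $n$-momentum sampler satisfies
\begin{equation}\label{eq:cut}
\nu(a,b)\le q(\partial U):=\sum_{\xi\in U,\ \eta\notin U}q(\xi,\eta).
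\end{equation}

\begin{remark}[Ergodicity]\label{rem:ergodic}
We do not require irreducibility, but it can be added at arbitrarily small cost. Let $c$ be the edge flux of an irreducible $\pi$-reversible chain. Give each edge an orientation and a momentum $i$, and put $F_i=c/2$ along it. Put $\rho_i^\pm=(\mp D_i)_++\pi/(4n)$. Mixing in any positive amount of this sampler makes a given sampler irreducible and aperiodic. The rate $\nu(a,b)$ is a sum of probabilities of finite paths, so it is lower semicontinuous under this perturbation.
\end{remark}

\section{A general construction}\label{sec:general}

\subsection{Cuts and basins}
Fix an irreducible $\pi$-reversible reference kernel $P_0$. Let $c(\xi,\eta)=\pi(\xi)P_0(\xi,\eta)$ for $\xi\ne\eta$, and let $c(\xi)=\sum_{\eta\neq\xi}c(\xi,\eta)\le\pi(\xi)$. We consider samplers with $q\le c$, that is, samplers which use no edge more often than the reference chain does. For disjoint sets $A,B$ put
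\[
\lambda(A,B)=\min\{c(\partial U):A\subset U,\ U\cap B=\emptyset\}.
\]

Let $T\subset\Xi$ be any set of $m\ge2$ marked states. For $C\subset T$ with $|C|\ge2$, let $\lambda(C)$ be the minimum of $\lambda(a,b)$ over distinct $a,b\in C$. By \eqref{eq:cut}, the slowest transition within $C$ has rate at most $\lambda(C)$, however many momenta are used. We call $C$ a \emph{basin} if
\[
\lambda(C)\ge M\,\lambda(C,T\setminus C),\qquad M=200m^2 .
\]
The whole set $T$ is always a basin. The other basins are groups of marked states which communicate on a faster time scale, in the spirit of the cycles of Freidlin and Wentzell \cite{FW}.

\begin{theorem}\label{thm:upper}
For every reference chain, every set of $m\ge2$ marked states and every $n\ge1$, there is an irreducible aperiodic $n$-momentum sampler with $q\le c$ such that
\[
\nu(a,b)\ \ge\ \frac{\lambda(C)}{10^6\,n^4\,m^{1/n}\log^2(m+1)}
\]
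for every basin $C$ and all distinct $a,b\in C$.
\end{theorem}

The proof is in Appendix~\ref{pf:upper}. In the rest of this section we describe the sampler.

\subsection{Landmarks and flows}\label{sec:construction}
We assume here that $n\le\max(1,\log m)$; larger $n$ are treated in the proof. Then $nm^{1/n}\le m$, since $t\mapsto tm^{1/t}$ decreases for $1\le t\le\log m$. Put
\[
\ell=\log(m+1),\qquad k=8\ell\,m^{1/n},\qquad\gamma=\frac1{6n^2},
\]
and note that $24nk\le M$. We say that $U$ \emph{splits} a set if it contains some but not all of its points. For a function $d$ on $\Xi$ we write $d(U)=\sum_{\xi\in U}d(\xi)$.

\begin{lemma}\label{lem:basins}
Any two basins are nested or disjoint, so there are fewer than $m$ basins. If $C'\subsetneq C$ are basins, then $\lambda(C)\le\lambda(C')/M$. There are sets $U_C\subset\Xi$ with $U_C\cap T=C$ and $c(\partial U_C)\le\lambda(C)/M$, which are disjoint for disjoint basins.
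\end{lemma}

\begin{lemma}\label{lem:landmarks}
There are sets $T=T_0\supset T_1\supset\dots\supset T_n=\emptyset$ with the following property. If $1\le j\le n$, and $U\subset\Xi$ splits a basin $C$ and is disjoint from $C\cap T_j$, then
\[
|U\cap C\cap T_{j-1}|\le 2k\,c(\partial U)/\lambda(C).
\]
\end{lemma}

These landmark sets are nested random samples, as in the distance oracles of Thorup and Zwick \cite{TZ}. Their analysis uses the VC dimension of small cuts, an idea from \cite{Kl,KSS}.

Let $C$ be a basin with $C\cap T_{j-1}\ne\emptyset$. The \emph{sinks} of $(C,j)$ are the points of $C\cap T_j$. If there are none, we choose one point of $C\cap T_{j-1}$ as the only sink. The other points of $C\cap T_{j-1}$ are the \emph{sources}, and each is given the supply
\[
t_C=\lambda(C)/(2k).
\]
By Lemma~\ref{lem:landmarks}, a set $U$ without sinks contains a total supply of at most $c(\partial U)$. By the max-flow min-cut theorem there is thus a flow bounded by $c$ whose divergence $d_{C,j}$ equals $t_C$ at the sources, is nonpositive at the sinks, and vanishes elsewhere. If $C\cap T_{j-1}=\emptyset$ we set $d_{C,j}=0$.

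We have $d_{C,j}(U)=0$ unless $U$ splits $C\cap T_{j-1}$, and always $|d_{C,j}(U)|\le\min\{c(\partial U),mt_C\}$. By Lemma~\ref{lem:basins}, for every basin $C'$ and every $U$,
\begin{equation}\label{eq:ancestors}
\sum_{C\supsetneq C'}|d_{C,j}(U)|\le\frac{m\,t_{C'}}{M-1}\le\frac{t_{C'}}4 .
\end{equation}
All basins share the $j$th momentum, so we put $d_j=\sum_Cd_{C,j}$.

\begin{lemma}\label{lem:feasible}
For all $j$ and all $U\subset\Xi$ we have $|d_j(U)|\le3c(\partial U)$.
\end{lemma}

A second use of the max-flow min-cut theorem gives $F_j\ge0$ with divergence $D_j=\gamma d_j$ and with $F_j(\xi,\eta)+F_j(\eta,\xi)\le3\gamma c(\xi,\eta)$. We complete the definition of the sampler by
\[
\rho_j^\pm(\xi)=\big(\mp D_j(\xi)\big)_++\frac{c(\xi)}{4n}\,\mathbf 1_{T_{j-1}}(\xi).
\]
The sum in \eqref{eq:class} is at most $(3\gamma n+\frac14)c(\xi)\le\pi(\xi)$, so this is an $n$-momentum sampler. It satisfies
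\begin{equation}\label{eq:props}
q\le\frac c{4n},\qquad \kappa_j(\xi)\ge\frac{c(\xi)}{4n}\ \text{ for }\xi\in T_{j-1},\qquad\kappa_j(\xi)=0\ \text{ for }\xi\notin T_{j-1}.
\end{equation}

\section{Application to redistricting}\label{sec:plans}

\subsection{The plans and the score function}
Let $n,K\ge1$ be integers and let $0<\varepsilon\le\frac12$. Let $H$ be a connected simple planar graph with $n+1$ edges, numbered $1,\dots,n+1$. We call its vertices \emph{towns}. The precinct graph is obtained by replacing each edge of $H$ with a \emph{corridor}, which is a path with $2K+1$ edges, numbered $0,\dots,2K$.

Each town has population $1$, and all other precincts together have population $1/100$. We ask for as many connected districts as there are towns, each within $10\%$ of the ideal population. Every district then contains exactly one town, by which we label it. A plan cuts exactly one edge $x_j$ of each corridor $j$, and any such choice is allowed. Thus
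\[
\Xi=\{0,\dots,2K\}^{n+1},
\]
every plan has district graph $H$, and a single node flip changes one coordinate by $\pm1$.

The \emph{narrow} positions are $L_1=\{0,2K\}$ in the first corridor and $L_j=\{0,2,4,\dots,2K\}$ in corridor $j\ge2$. An edge of corridor $j$ has boundary length $1$ if it is narrow, and $1+j\log(1/\varepsilon)$ otherwise. The score $J$ is the total length of the boundaries between districts, and $\pi\propto e^{-J}$. Hence, for a normalizing constant $\pi_*$,
\[
\pi(x)=\pi_*\prod_{j:\,x_j\notin L_j}\varepsilon^j .
\]

The minimizers of $J$, which we call \emph{wells}, form the set $T=\prod_jL_j$. There are $m=2(K+1)^n$ of them. The \emph{level} of a pair of distinct wells $a,b$ is the largest $j$ with $a_j\ne b_j$. For a pair of level $j$ we put
\[
\nu^*(a,b)=\tfrac12\Lambda_j,\qquad\text{where}\quad\Lambda_j=\pi_*\varepsilon^j\prod_{i<j}|L_i| .
\]

\subsection{One momentum for each adjacent pair of districts}

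\begin{theorem}\label{thm:lower}
Fix $H$ and $K$. The following statements hold as $\varepsilon\to0$, with error terms depending only on $n$ and $K$.
\begin{enumerate}[(a)]
\item Every stationary process with marginal $\pi$ which moves by single node flips satisfies $\nu(a,b)\le(1+o(1))\,\nu^*(a,b)$ for all pairs of wells.
\item There is an irreducible $(n+1)$-momentum sampler which moves by single node flips and satisfies $\nu(a,b)\ge(1-o(1))\,\nu^*(a,b)$ for all pairs of wells.
\item For every $n$-momentum sampler which moves by single node flips, some pair of wells satisfies $\nu(a,b)\le(1+o(1))\,\nu^*(a,b)/K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:lower}. The sampler in (b) has the orientations of the district-to-district flow, with weights and holding probabilities adapted to the barriers. Along each corridor it is a version of the walk of \cite{DHN}; lifts on a path with alternating weights are also studied in \cite{RMK}.

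\begin{remark}
With three districts in a row, part (c) applies to the center-of-mass flow for every vector field, embedding and tempering parameter. For general $H$ it applies to any scheme with one momentum for each bounded face of the district graph, since there are fewer such faces than edges. If $H$ is a triangulation with $n_D$ vertices, all $3n_D-6$ momenta are needed.
\end{remark}

\subsection{The optimal exponent}
Let $\Gamma(n,m)$ be the infimum of all $\Gamma>0$ with the following property. For every reference chain and every set of at most $m$ marked states, some $n$-momentum sampler with $q\le c$ satisfies $\nu(a,b)\ge\lambda(C)/\Gamma$ for all basins $C$ and all distinct $a,b\in C$.

\begin{corollary}\label{cor:exponent}
For all $n\ge1$ and $m\ge2$,
\[
\frac{(m/2)^{1/n}-2}{n+1}\ \le\ \Gamma(n,m)\ \le\ 10^6\,n^4\,m^{1/n}\log^2(m+1).
\]
\end{corollary}

The proof is in Appendix~\ref{pf:cor}. In particular, $\Gamma(n,m)=m^{1/n+o(1)}$ for fixed $n$. Moreover, a number of momenta of order $\log m/\log\log m$ is necessary and sufficient for a loss which is polylogarithmic in $m$. For reversible samplers the loss is unbounded already when $m=2$, as the two ends of a long path show.

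\section*{Discussion}

The passage from one momentum to many in \cite{HMSW} adds power at every step: no choice of flows and weights for $n$ momenta can replace the next momentum. On the other hand, the number of momenta needed to come close to the cut bound in every basin is governed by the number of metastable states and not by the number of plans.

Our results concern stationary transition rates, and we make no claim about mixing times. The lower bound uses the assumption, made for all concrete algorithms in \cite{HMSW}, that the weights do not depend on the momenta. The sampler of Theorem~\ref{thm:upper} is built from flows on the whole state graph, so it shows what is attainable and is not a practical algorithm. We do not know whether that theorem holds with $\lambda(a,b)$ in place of $\lambda(C)$ for all marked pairs. Such a statement would also cover time scales which are not well separated.

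\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Excursions}
Both main proofs observe the chain only when it visits a chosen set, as is usual in the study of metastability \cite{BL}. We first record the standard facts that we need.

Let $X_t=(\xi_t,\theta(t))$, $t\in\mathbb Z$, be a stationary $n$-momentum sampler. Let $Y\subset\Xi$ contain $a$ and $b$, and let $\tau$ be the first time $t\ge1$ with $\xi_t\in Y$. On the event $\xi_0\in Y$ we call $(X_0,\dots,X_\tau)$ an \emph{excursion}. The \emph{mass} of a set of excursions is its unconditional probability. For $u,v\in Y\times\{-1,1\}^n$, let $W(u,v)$ be the mass of the excursions from $u$ to $v$. Let $h(u)$ be the probability that the chain started at $u$ reaches $b$ before $a$. Thus $h=0$ over $a$ and $h=1$ over $b$.

\begin{lemma}\label{lem:trace}
\begin{enumerate}[(i)]
\item Both marginals of $W$ equal the restriction of $\mu$.
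\item The mass of the excursions which contain a step from a set $\mathcal B$ of transitions is at most $\PP((X_0,X_1)\in\mathcal B)$.
\item The quantity $I(u)=\sum_vW(u,v)(h(u)-h(v))$ vanishes for $u$ over $Y\setminus\{a,b\}$. Its sum over the states lying over $b$ is $\nu(a,b)$.
\item $\frac12\sum_{u,v}W(u,v)(h(u)-h(v))^2=\nu(a,b)=\mathcal E(h)$.
\end{enumerate}
Statement (ii) holds for every stationary process on $\Xi$.
\end{lemma}

\begin{proof}
By Poincar\'e recurrence, a visit to $Y$ is almost surely preceded and followed by other visits. For (i) and (ii), decompose according to the time at which the excursion ends, respectively makes a step in $\mathcal B$, and shift that time to $0$. The shifted events are disjoint, since they prescribe different times for the most recent visit to $Y$. Statement (iii) is the strong Markov property. By (i), the left side of (iv) equals $\sum_uh(u)I(u)$, which is $\nu(a,b)$ by (iii). The choice $Y=\Xi$ gives $\mathcal E(h)$.
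\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
We analyse the sampler of Section~\ref{sec:construction}. Fix a basin $C$ and distinct $a,b\in C$, and write $\nu=\nu(a,b)$. Let $j$ be such that $Z=C\cap T_{j-1}$ is nonempty, and consider the excursions from $Y=T_{j-1}\cup\{a,b\}$.

By \eqref{eq:props}, the momenta $\theta_j,\dots,\theta_n$ are reversed only on $Y$, and such a reversal is an excursion by itself. They are therefore constant along every excursion between different points of $Y$. For a value $\sigma$ of $(\theta_{j+1},\dots,\theta_n)$ and distinct $z,z'\in Y$, let $w^\sigma(z,z')$ be $2^{n-j}$ times the mass of the excursions with this value which go from $z$ to $z'$ or from $z'$ to $z$. We write $w^\sigma(A,A')$ for the sum over $z\in A$ and $z'\in A'$, and we put
\[
\mathcal D^\sigma(f)=\sum_{\{z,z'\}\subset Y}w^\sigma(z,z')\big(f(z)-f(z')\big)^2 .
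\]
Finally, let $h_j(z,\cdot)$ be the average of $h(z,\cdot)$ over $\theta_1,\dots,\theta_j$. It depends on $\theta$ only through $\sigma$.

The theorem follows from three further lemmas. The proofs of all six lemmas come after that of the theorem.

\begin{lemma}\label{lem:cuts}
If $A\subset C\cap Y$ contains $s\ge1$ sources and no sink of $(C,j)$, then $w^\sigma(A,(C\cap Y)\setminus A)\ge\gamma s\,t_C/2$ for every $\sigma$.
\end{lemma}

\begin{lemma}\label{lem:resistance}
Let $Z'$ be the set of sinks of $(C,j)$, and let $R=12\ell/(\gamma t_C)=144n^2k\ell/\lambda(C)$. For every $\sigma$ and every real function $f$ on $Y$,
\[
\max_Zf-\max_{Z'}f\le\sqrt{R\,\mathcal D^\sigma(f)} .
\]
\end{lemma}

\begin{lemma}\label{lem:average}
We have
\[
\sum_{z\in Y}c(z)\,\EE\big(h(z,\theta)-h_j(z,\theta)\big)^2\le2n\nu
\qquad\text{and}\qquad
\EE\,\mathcal D^\sigma\big(h_j(\cdot,\sigma)\big)\le9\nu .
\]
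\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that $n\le\max(1,\log m)$. For each $j$ with $C\cap T_{j-1}\neq\emptyset$, put
\[
\Omega_j=\EE\Big[\max_{z\in C\cap T_{j-1}}h_j(z,\theta)-\min_{z\in C\cap T_{j-1}}h_j(z,\theta)\Big].
\]
Since $a,b\in C\cap T_0$, we have $\Omega_1=1$. Apply Lemma~\ref{lem:resistance} to $\pm h_j(\cdot,\sigma)$ and average over $\sigma$, using Jensen's inequality and Lemma~\ref{lem:average}. This shows that $\Omega_j$ exceeds the mean oscillation of $h_j$ over the sinks of $(C,j)$ by at most $6\sqrt{R\nu}$.

If $C\cap T_j=\emptyset$, there is only one sink, and so $\Omega_j\le6\sqrt{R\nu}$. Otherwise the sinks are the points of $C\cap T_j$. The function $h_j-h_{j+1}$ is a conditional expectation of $h-h_{j+1}$, and $c(z)\ge\lambda(C)$ for $z\in C$. The first bound of Lemma~\ref{lem:average}, used for $j+1$, thus gives
\[
\EE\max_{z\in C\cap T_j}|h_j(z,\theta)-h_{j+1}(z,\theta)|\le\sqrt{2n\nu/\lambda(C)}\le\sqrt{R\nu}.
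\]
Hence $\Omega_j\le\Omega_{j+1}+8\sqrt{R\nu}$. As $T_n=\emptyset$, we obtain $1\le8n\sqrt{R\nu}$, that is,
\[
\nu\ge\frac{\lambda(C)}{73728\,n^4m^{1/n}\ell^2}.
\]
For larger $n$, use only $n'=\max(1,\lfloor\log m\rfloor)$ of the momenta, and note that $m^{1/n'}\le e^2$. Since $73728\,e^2<10^6$, there is room to apply Remark~\ref{rem:ergodic}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basins}]
Suppose that the basins $C$ and $C'$ meet and that $C\not\subset C'$. A cut separating $C'$ from $T\setminus C'$ splits $C$, so $\lambda(C)\le\lambda(C')/M$. This cannot also hold with $C$ and $C'$ exchanged, which proves the first two claims.

Let $U_C$ be minimal under inclusion among the sets attaining $\lambda(C,T\setminus C)$. Counting edges shows that
\[
c(\partial(U\setminus U'))+c(\partial(U'\setminus U))\le c(\partial U)+c(\partial U')
\]
for all $U,U'$. If $C$ and $C'$ are disjoint, then $U_C\setminus U_{C'}$ and $U_{C'}\setminus U_C$ are admissible for the respective minima, so both attain them. By minimality $U_C\cap U_{C'}=\emptyset$.
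\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:landmarks}]
We use two classical results.
\begin{itemize}
\item The Lov\'asz--Cherkassky theorem \cite{Lo,Ch}: for any $Q\subset\Xi$ with $|Q|\ge2$, one can put nonnegative weights on the paths joining distinct points of $Q$ so that the load on each edge is at most $c$ and the total weight is $\frac12\sum_{z\in Q}\lambda(z,Q\setminus\{z\})$.
\item The Sauer--Shelah lemma \cite{Sa}: a family of subsets of an $m$-element set which shatters no set of more than $d$ points has at most $(m+1)^d$ members.
\end{itemize}

For a basin $C$ and an integer $\alpha\ge1$, let $\mathcal F_{C,\alpha}=\{U\cap C:c(\partial U)\le\alpha\lambda(C)\}$. Suppose that this family shatters a set $Q\subset C$ with $|Q|\ge2$. The paths above have total weight at least $|Q|\lambda(C)/2$. A uniformly random subset of $Q$ separates the ends of each path with probability $\frac12$. Hence there is $A\subset Q$ such that every $U$ with $U\cap Q=A$ has $c(\partial U)\ge|Q|\lambda(C)/4$. It follows that $|Q|\le4\alpha$, and so $|\mathcal F_{C,\alpha}|\le e^{4\alpha\ell}$.

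For $j<n$, form $T_j$ by keeping each point of $T_{j-1}$ independently with probability $p=m^{-1/n}$. Given $T_{j-1}$, a set containing more than $\alpha k$ of its points misses $T_j$ with probability at most $e^{-p\alpha k}=e^{-8\alpha\ell}$. The probability that this happens for some $j<n$ and some member of some $\mathcal F_{C,\alpha}$ is at most $mn\sum_{\alpha\ge1}(m+1)^{-4\alpha}<\frac12$. The mean of $|T_{n-1}|$ is $1/p$, so $|T_{n-1}|>k$ has probability at most $1/(8\ell)<\frac12$.

Choose an outcome in which neither event occurs. If $U$ splits $C$ and misses $C\cap T_j$, then $|U\cap C\cap T_{j-1}|\le\alpha k$ for $\alpha=\lceil c(\partial U)/\lambda(C)\rceil$. Since $c(\partial U)\ge\lambda(C)$, we have $\alpha\le2c(\partial U)/\lambda(C)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Only basins split by $U$ contribute to $d_j(U)$, and each of them contains a minimal split basin. Let $C'$ be a minimal one, and let $e$ be the capacity of the edges of $\partial U$ with both ends in $U_{C'}$. Then
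\[
\lambda(C')\le c(\partial(U\cap U_{C'}))\le e+\lambda(C')/M,
\]
so the middle term is at most $2e$. Consequently $|d_{C',j}(U)|=|d_{C',j}(U\cap U_{C'})|\le2e$. By \eqref{eq:ancestors}, the basins strictly containing $C'$ contribute at most $t_{C'}/4\le e$ in total. The sets $U_{C'}$ of the minimal split basins are disjoint, so their numbers $e$ add up to at most $c(\partial U)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
We start with the conservation law described in Section~\ref{sec:expo}. Let $A'\subset Y$, and consider the extended states over $A'$ which have the given $\sigma$ and a given sign $\theta_j=\pm1$. By \eqref{eq:class}, reversals produce a net flux
\[
2^{j-1-n}\Big(\pm D_j(A')+\sum_{i>j}\sigma_iD_i(A')\Big)
\]
into this set. By Lemma~\ref{lem:trace}(i), this equals the net mass of the excursions from $A'$ to $Y\setminus A'$ which carry these momenta. When we subtract the identities for the two signs, the sum over $i>j$ cancels. Bounding net masses by total masses, we find
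\begin{equation}\label{eq:conservation}
w^\sigma(A',Y\setminus A')\ge|D_j(A')|=\gamma|d_j(A')| .
\end{equation}

Next, let $C'$ be any basin. An excursion between $C'\cap Y$ and $Y\setminus C'$ crosses $\partial U_{C'}$. By Lemma~\ref{lem:trace}(ii), \eqref{eq:props} and $24nk\le M$,
\[
w^\sigma(C'\cap Y,Y\setminus C')\le2q(\partial U_{C'})\le\frac{\lambda(C')}{2nM}\le\frac{\gamma t_{C'}}4 .
\]
Together with \eqref{eq:conservation} and \eqref{eq:ancestors}, this gives, for every $A'\subset C'\cap Y$,
\begin{equation}\label{eq:local}
w^\sigma\big(A',(C'\cap Y)\setminus A'\big)\ge\gamma\Big(\sum_{C''\subset C'}d_{C'',j}(A')-\frac{t_{C'}}2\Big),
\end{equation}
where the sum runs over the basins contained in $C'$, including $C'$ itself.

Suppose first that $A$ splits $C'\cap T_{j-1}$ for some basin $C'\subsetneq C$ with $C'\cap T_j=\emptyset$. Take a minimal such $C'$. Of the two parts into which $A$ divides $C'\cap Y$, let $A'$ be the one without the unique sink of $(C',j)$. It contains a source, so $d_{C',j}(A')\ge t_{C'}$. By minimality, the smaller basins contribute zero to \eqref{eq:local}. The left side of \eqref{eq:local} is therefore at least $\gamma t_{C'}/2\ge\gamma Mt_C/2$. All pairs counted there are counted in the lemma, and $M\ge s$, so the claim holds.

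In the remaining case, $d_{C'',j}(A)\ge0$ for every basin $C''\subsetneq C$. Indeed, if $C''$ misses $T_j$, the term is zero. If $C''$ meets $T_j$, its sinks are sinks of $(C,j)$ and hence lie outside $A$. Since $d_{C,j}(A)=st_C$, the inequality \eqref{eq:local} with $C'=C$ and $A'=A$ gives the lower bound $\gamma(s-\frac12)t_C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resistance}]
This is a level set argument of the kind used in \cite{BK}. We may assume that $\max_Zf>\max_{Z'}f$. List the points $z\in C\cap Y$ with $\max_{Z'}f<f(z)\le\max_Zf$ as $z_1,\dots,z_N$, in decreasing order of $f$ and starting with a source. Put $f_s=f(z_s)$ for $s\le N$, $f_{N+1}=\max_{Z'}f$, and $g_s=f_s-f_{s+1}$.

For $s\le N$, the set $A_s=\{z\in C\cap Y:f(z)\ge f_s\}$ contains no sink. Since $C\cap Y=Z\cup\{a,b\}$, it contains at least $\max(1,s-2)\ge s/3$ sources. If $z\in A_s$ and $z'\in(C\cap Y)\setminus A_s$, then $[f_{s+1},f_s]\subset[f(z'),f(z)]$. Thus $(f(z)-f(z'))^2$ is at least the sum of $g_s^2$ over all $s$ for which $A_s$ separates $z$ from $z'$. Lemma~\ref{lem:cuts} now gives $\mathcal D^\sigma(f)\ge\frac16\gamma t_C\sum_ss\,g_s^2$. By the Cauchy--Schwarz inequality,
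\[
\Big(\sum_sg_s\Big)^2\le(1+\log m)\sum_ss\,g_s^2\le R\,\mathcal D^\sigma(f).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
The Poincar\'e inequality on the discrete cube gives
\[
\EE\big(h(z,\theta)-h_j(z,\theta)\big)^2\le\frac14\sum_{i\le j}\EE\big(h(z,\theta)-h(z,R_i\theta)\big)^2 .
\]
The left side vanishes at $a$ and $b$. For $z\in T_{j-1}$ and $i\le j$ we have $c(z)\le4n\kappa_i(z)$ by \eqref{eq:props}. The first claim thus follows from \eqref{eq:dirichlet} and $\mathcal E(h)=\nu$.

For the second claim, note that $\EE\,\mathcal D^\sigma(h_j(\cdot,\sigma))$ is the sum of $W(u,v)(h_j(u)-h_j(v))^2$ over ordered pairs $u,v$ lying over different points of $Y$. With $g=h-h_j$, we have
\[
(h_j(u)-h_j(v))^2\le3(h(u)-h(v))^2+3g(u)^2+3g(v)^2 .
\]
By Lemma~\ref{lem:trace}(iv), the first term contributes at most $6\nu$. The excursions in question begin and end with a move. Those which begin or end at $(z,\theta)$ therefore have total mass at most $2^{1-n}\sum_\eta q(z,\eta)\le2^{-n}c(z)/(2n)$. By the first claim, the other two terms contribute at most $3\nu$.
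\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
Constants in $O(\cdot)$ depend only on $n$ and $K$, and $\varepsilon$ is taken small in terms of them. A \emph{$j$-block}, for $1\le j\le n+1$, is a set of plans obtained by fixing all coordinates above $j$ at narrow positions. The only $(n+1)$-block is $\Xi$. For a $j$-block $B$ and $0\le s\le2K$, put
\[
B_s=\{x\in B:\ x_j=s,\ \ x_i\in L_i\text{ for all }i<j\}.
\]
If $s$ is odd, then $\pi(B_s)=\Lambda_j$. Call a plan \emph{$j$-rare} if $\pi(x)\le\pi_*\varepsilon^{j+1}$. We use two observations repeatedly. A flip which leaves $B$ ends in a $j$-rare plan. A plan of $B$ with $x_j=s$ odd either lies in $B_s$ or is $j$-rare.

\begin{proof}[Proof of (a)]
Let $a,b$ have level $j$, and let $B$ be the $j$-block containing them. Choose an odd $s$ between $a_j$ and $b_j$. Every passage between $a$ and $b$, in either direction, visits $B_s$ or a $j$-rare plan. Lemma~\ref{lem:trace}(ii), with $Y=\{a,b\}$, gives $2\nu(a,b)\le\Lambda_j+O(\pi_*\varepsilon^{j+1})$.
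\end{proof}

\begin{proof}[Proof of (b)]
Consider the lines of $\Xi$ in direction $j$ on which all other coordinates are narrow. On each of them, let $F_j=\pi_*\varepsilon^j$ on every edge in the increasing direction. Let $\rho_j^-=\pi_*\varepsilon^j$ at the end $x_j=0$, and $\rho_j^+=\pi_*\varepsilon^j$ at the end $x_j=2K$. All other values are zero. The conditions \eqref{eq:class} hold because $\sum_j\varepsilon^j\le1$.

While the plan is a well, an \emph{event of type $i$} occurs with probability $\varepsilon^i$ at each step. It either reverses $\theta_i$ or starts an uninterrupted run of $x_i$ to the next narrow position. In both cases it advances $(x_i,\theta_i)$ by one place along a fixed cycle through $L_i\times\{-1,1\}$. This has the following consequence.
\begin{enumerate}
\item[($*$)] Let the chain start at a well which agrees with the well $z$ in the coordinates $j,\dots,n+1$. With probability $1-O(\varepsilon)$, it reaches $z$ before any event of type at least $j$.
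\end{enumerate}
To see this, wait until $x_{j-1}=z_{j-1}$, then until $x_{j-2}=z_{j-2}$, and so on. Each wait needs $O(1)$ events of its own type, and an event of higher type intervenes with probability $O(\varepsilon)$.

Let $a,b$ have level $j$ and lie in the $j$-block $B$. By symmetry we may assume that $b_j<a_j$. Call a step a \emph{departure} if it goes from $B_{b_j}$ to $B_{b_j+1}$. In stationarity, the step at time $0$ is a departure with probability $\Lambda_j/2$. Given this, with probability $1-O(\varepsilon)$ the coordinate $x_j$ increases to $a_j$ before any event of higher type, and by ($*$) the chain then reaches $a$ before any further event of type at least $j$.

The time reversal of the sampler is the same sampler with all momenta negated, so ($*$) also applies to the past. With probability $1-O(\varepsilon)$, no event of type at least $j$ occurred between the last visit to $b$ and the departure. When both statements hold, the departure lies in a passage from $b$ to $a$ and is the only departure in that passage. By stationarity, $\nu(a,b)\ge(1-O(\varepsilon))\Lambda_j/2$. Remark~\ref{rem:ergodic}, applied with the same orientations, provides irreducibility.
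\end{proof}

\begin{proof}[Proof of (c)]
Fix an $n$-momentum sampler. We may assume that $\nu(a,b)\ge\nu^*(a,b)/K$ for all pairs of wells, since otherwise there is nothing to prove. Put $\delta_j=\pi_*\varepsilon^{j+1/2}$, and call an edge \emph{$j$-strong} if $q\ge\delta_j$ on it.

\smallskip\emph{Step 1: a block which uses no new momentum.}
Let $B$ be a $j$-block. Any two of its wells have transition rate at least $\pi_*\varepsilon^j/(2K)$. On the other hand, a connected component $U$ of the graph of $j$-strong edges has $q(\partial U)=O(\delta_j)$. By \eqref{eq:cut}, all wells of $B$ lie in one such component, which we call the \emph{core} of $B$. Since $q(x,y)\le\min\{\pi(x),\pi(y)\}$, the core contains no $j$-rare plan. In particular it is contained in $B$. Let
\[
S(B)=\{i:\ \kappa_i(x)\ge\delta_j\text{ for some $x$ in the core of }B\}.
\]
If $B'\subset B$ is a $(j-1)$-block, then its core lies in the core of $B$, and $S(B')\subset S(B)$.

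We claim that there is a $j$-block $B$ for which
\begin{itemize}
\item either $j=1$ and $S(B)=\emptyset$,
\item or $j\ge2$ and $S(B')=S(B)$ for all $(j-1)$-blocks $B'\subset B$.
\end{itemize}
If not, we could descend from $\Xi$ to a $1$-block, losing a momentum at each of the $n$ steps and still having one at the end. This would give $|S(\Xi)|\ge n+1$, which is impossible.

Fix such a block $B$, and write $S=S(B)$ and $\sigma=(\theta_i)_{i\notin S}$. Choose wells $a\in B_0$ and $b\in B_{2K}$. This pair has level $j$. We apply Lemma~\ref{lem:trace} with $Y=B_0\cup B_2\cup\dots\cup B_{2K}$. The set $Y$ lies in the core of $B$: for $j\ge2$ it consists of wells, and for $j=1$ the block is a path with both ends in the core. Let $V_r(\sigma)$ be the set of extended states over $B_{2r}$ with the given $\sigma$.

\smallskip\emph{Step 2: the momenta in $S$ are forgotten.}
We claim that there are numbers $y_r(\sigma)\in[0,1]$, with $y_0(\sigma)=0$ and $y_K(\sigma)=1$, such that
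\begin{equation}\label{eq:flat}
h=y_r(\sigma)+O(\varepsilon^{1/4})\quad\text{on }V_r(\sigma).
\end{equation}
For $j=1$ the set $V_r(\sigma)$ is a single point. For $j\ge2$, the set $B_{2r}$ consists of the wells of a $(j-1)$-block $B'$, and $S(B')=S$. Any two points of $V_r(\sigma)$ are therefore joined by a path of length $O(1)$, made of $(j-1)$-strong edges at fixed $\theta$ and of reversals with $\kappa_i\ge\delta_{j-1}$. By part (a), $\mathcal E(h)=\nu(a,b)=O(\pi_*\varepsilon^j)$. By \eqref{eq:dirichlet}, the squared increment of $h$ along each step of the path is at most $2^n\mathcal E(h)/\delta_{j-1}=O(\varepsilon^{1/2})$. This proves \eqref{eq:flat}.

\smallskip\emph{Step 3: the other momenta are frozen.}
Call a step \emph{weak} if it moves along an edge which is not $j$-strong, or if it reverses some $\theta_i$ at a plan where $\kappa_i<\delta_j$. By Lemma~\ref{lem:trace}(ii), the excursions containing a weak step have mass $O(\delta_j)$. Every other excursion stays in the core of $B$ and preserves $\sigma$. Since it avoids $j$-rare plans, it can change $x_j$ only by a step between consecutive sets $B_s$ and $B_{s+1}$. If it starts in $B_{2r}$, it therefore ends in $B_{2r}$, or else passes through $B_{2r\pm1}$ and ends in $B_{2r\pm2}$.

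Fix $\sigma$, and choose $r\in\{1,\dots,K\}$ with $y_r(\sigma)-y_{r-1}(\sigma)\le1/K$. Let $W^+$ be the mass of the excursions without weak steps from $V_{r-1}(\sigma)$ to $V_r(\sigma)$, and let $W^-$ be the corresponding mass in the opposite direction. All these excursions visit $B_{2r-1}$ with the given $\sigma$, so Lemma~\ref{lem:trace}(ii) yields
\[
W^++W^-\le2^{|S|-n}\Lambda_j .
\]
Let $V=V_r(\sigma)\cup\dots\cup V_K(\sigma)$. By Lemma~\ref{lem:trace}(i), the masses entering and leaving $V$ are equal, and hence $W^+-W^-=O(\delta_j)$. Using Lemma~\ref{lem:trace}(i) once more, and then \eqref{eq:flat}, we get
\begin{align*}
\sum_{u\in V}I(u)
&=\sum_{u\notin V,\ v\in V}W(u,v)h(v)-\sum_{u\in V,\ v\notin V}W(u,v)h(v)\\
&=\tfrac12(W^++W^-)\big(y_r(\sigma)-y_{r-1}(\sigma)\big)+O(\pi_*\varepsilon^{j+1/4})\\
&\le2^{|S|-n}\frac{\Lambda_j}{2K}+O(\pi_*\varepsilon^{j+1/4}).
\end{align*}
By Lemma~\ref{lem:trace}(iii), the left side is the sum of $I(u)$ over the states above $b$ with the given $\sigma$. Summing over the $2^{n-|S|}$ values of $\sigma$ gives $\nu(a,b)\le(1+O(\varepsilon^{1/4}))\,\nu^*(a,b)/K$.
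\end{proof}

\subsection{Proof of Corollary~\ref{cor:exponent}}\label{pf:cor}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, put $K=\lfloor(m/2)^{1/n}\rfloor-1$. We may assume that $K\ge1$. Take the districting problem of Section~\ref{sec:plans} and mark its wells, of which there are at most $m$. As reference chain use the Metropolis chain with $c(x,y)=\min\{\pi(x),\pi(y)\}/(2n+2)$ for neighbouring plans.

Let $C$ be the set of wells of a $j$-block $B$, and let $U$ split $C$. If $j\ge2$ and $U$ separates two wells of the same $(j-1)$-block, then $c(\partial U)\ge\pi_*\varepsilon^{j-1}/(2n+2)$. Otherwise $U$ cuts each of the $\prod_{i<j}|L_i|$ lines in direction $j$ through the wells of $B$. For small $\varepsilon$ we conclude that $\lambda(C)\ge\Lambda_j/(2n+2)$. Since $c(\partial B)=O(\pi_*\varepsilon^{j+1})$, the set $C$ is a basin.

By Theorem~\ref{thm:lower}(c), every $n$-momentum sampler with $q\le c$ has a pair of wells, of some level $j$, with $\nu(a,b)\le(1+o(1))\Lambda_j/(2K)$. For the basin $C$ of the $j$-block containing them, this is at most $(1+o(1))(n+1)\lambda(C)/K$. Letting $\varepsilon\to0$ gives $\Gamma(n,m)\ge K/(n+1)$, and $K\ge(m/2)^{1/n}-2$. \qed

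\end{document}
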